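# THE EXACT INFORMATION IN SAMPLED OUTCOME COMPARISONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much can be learned when each patient's outcome is compared with only a few others? We answer this for $n$ patients with covariates and about $cn/2$ randomly sampled comparisons, at every fixed budget $c>0$. Comparisons that share a patient are dependent, and their likelihood is an integral over an order polytope. We prove that the experiment is locally asymptotically normal in every model that is differentiable in quadratic mean and has a continuous outcome distribution. Its Fisher information is determined by a geometrically convergent series on Poisson trees, and a bounded number of belief propagation rounds approximates its score to any accuracy. For prognostic matching, this gives the exact local minimax mean squared error (MSE) for learning a design's bias, and an estimator that approaches it. With logistic noise, the information lost is of order $c^{-2}$, whereas statistics that add over pairs, including the RankNet gradient, lose at least order $c^{-1}$. The proof also establishes the formula conjectured by Cantwell and Moore for the number of linear extensions of a sparse random graph order.

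## 1 INTRODUCTION

Prognostic matching pairs treated patients with controls of similar untreated prognosis (Hansen, 2008). Anonymous (2026) learns that prognosis with RankNet (Burges et al., 2005), using randomly sampled comparisons $B_{ij}=\mathbf 1\{Y_i>Y_j\}$ among historical controls. That paper bounds the error from above, for Gumbel noise and a finite class of scores. Its simulations often favor regression on numerical outcomes. An upper bound cannot say whether such a gap belongs to the data or to the learner. For that, one needs the information in the sampled comparisons.

The obstacle is dependence. Every comparison involving a patient reuses the same outcome, and chains of comparisons constrain patients who were never compared. Even without covariates, evaluating the likelihood amounts to counting linear extensions, which is #P-complete (Brightwell & Winkler, 1991). With boundedly many comparisons per patient on average, ranks cannot be recovered, so the theory of complete ranks does not apply.

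We determine the information at every such budget. Theorem 1 shows that distant comparisons have vanishing influence on a patient's posterior. Theorem 2, the main result, gives the limiting experiment. Both allow contaminated, multimodal and covariate-dependent noise. Theorem 3 turns them into an efficiency bound for matching, and Section 4 measures what pairwise losses leave unused.

### 1.1 Related work

Incomplete U-statistics describe the cost of sampling pairs for a given loss (Clémençon et al., 2016; Davy et al., 2026). Our bound applies to every use of the sampled labels. Le Cam & Yang (1988) study when local asymptotic normality survives a loss of information. For complete ranks, it is established in transformation models by Bickel & Ritov (1997) and in Gaussian copulas by Hoff et al. (2014); see also Hoff & Basu (2026). In Bradley–Terry models, comparisons are independent given the parameters, so the dependence studied here is absent.

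The closest algorithmic precedent is Cantwell & Moore (2022). They derive recursion (2) for uniform priors and conjecture that its Bethe entropy counts linear extensions on sparse random graphs. The dense case was treated by Alon et al. (1994). For other tree models, uniqueness of the belief propagation fixed point is known in the binary symmetric case (Yu & Polyanskiy, 2022), but distant information can remain relevant with four or more states (Gu & Polyanskiy, 2023).

Several tools are borrowed. Shepp (1982) applied the FKG inequality to linear extensions, and Newman (1980) developed the covariance comparisons used below. Chatterjee (2015) combined FKG with a bound on summed covariances in the random field Ising model. Auxiliary observations follow Montanari (2008), replacing edges by external messages follows Franz & Leone (2003), and the entropy increment follows Aizenman et al. (2003). The additional steps are a turning-point bound for hard constraints, a continuation argument for uniqueness, and control of the posterior score at the $\sqrt n$ scale.

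## 2 SAMPLED COMPARISONS AND MATCHED DESIGNS

### 2.1 History, target and assumptions

Historical controls $(X_i,Y_i)$, $i\le n$, are iid with law $P$. Covariates lie in any standard Borel space. The general theory uses two conditions.

**A1 (continuous outcome):** the marginal distribution function $G$ of $Y$ is continuous.

**A2 (pair budget):** each unordered pair is sampled an independent $\mathrm{Poisson}(c/n)$ number of times, independently of the patients.

Thus a Poisson number of pairs, with mean $c(n-1)/2$, is drawn uniformly with replacement. The history $H$ consists of the covariates, the comparison graph and the labels $B_{ij}$. We write functions of $(X,Y)$ as functions of $(X,U)$, where $U=G(Y)$ is uniform. Let $p_x$ be the law of $U$ given $X=x$.

For matching, let $P_1$ and $P_2$ be the covariate laws of future treated patients and of their donors. Put $\alpha=d(P_1-P_2)/dP_X$. Suppose both cohorts share the untreated prognosis $m$ and future treatment is unconfounded. The population matched contrast then exceeds the average treatment effect on the treated by

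$$b(\alpha,m)=\mathbb E[\alpha(X)m(X)].\tag{1}$$

Exact matching on a score $g$ means $\mathbb E[\alpha(X)\mid g(X)]=0$. Our target is the remaining bias (1), estimated from $H$ with the covariate laws known. This part uses two more conditions.

**A3 (location noise):** $Y=m(X)+\varepsilon$ with $|m|\le B$. The noise is independent of $X$ and has a known positive density $f\in C^2$ with $f''\in L^1$. Its score $\ell=-f'/f$ has finite variance $I$.

**A4 (pilot and design):** deterministic scores satisfy $|g_n|\le B$ and $g_n\to m$ in $L^2$. Uniformly bounded contrasts satisfy $\alpha_n\to\alpha$ in $L^2$ and $\mathbb E[\alpha_n(X)\mid g_n(X)]=0$.

One may think of $g_n$ as fitted on separate data. Passing to the limit in A4 gives $\mathbb E[\alpha(X)\mid m(X)]=0$.

### 2.2 Message-passing learner

A *belief* is a probability measure $\pi$ on $[0,1]$. Write $F_\pi(u)=\pi[0,u)$. A patient with prior $p$, whose opponents have beliefs $\pi_k$, receives the updated belief

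$$\pi(du)=\frac1Z\,p(du)\prod_{\text{wins }k}F_{\pi_k}(u)\prod_{\text{losses }k}\{1-F_{\pi_k}(u)\}.\tag{2}$$

If $Z=0$, keep $p$. Belief propagation starts every message from $i$ at $p_{X_i}$. It updates the message from $i$ to $j$ by (2), omitting opponent $j$. Round $r$ uses all opponents and returns $\pi_i^r$.

The *radius-$r$ ball* at $i$ consists of the vertices and edges reachable in at most $r$ steps. When it is a tree, $\pi_i^r$ is the posterior of $U_i$ given the data in that ball. For fixed $r$, the expected number of updates is $O(n)$.

### 2.3 Limiting trees

Let $\mathcal M$ be the set of laws of random beliefs whose mean is the uniform distribution. A patient *with belief law* $\Gamma\in\mathcal M$ has an observed belief $\theta\sim\Gamma$ and a hidden value $U\sim\theta$. Let $\Pi$ be the law of $p_X$.

Compare a patient with belief law $\Pi$ to $\mathrm{Poisson}(c)$ independent patients with belief law $\Gamma$. Denote the law of the updated belief by $T\Gamma=T_{c,\Pi}\Gamma$.

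The tree $\mathbb T_d$ is a path $0,\dots,d$ with an independent $\mathrm{Poisson}(c)$ Galton–Watson tree grown from each path vertex. Place iid patients on its vertices. Let $\mathcal H$ contain the tree, all covariates and the comparisons on all edges. With $s_i=s(X_i,U_i)$, define

$$k_d(s)=\mathbb E\operatorname{Cov}(s_0,s_d\mid\mathcal H)\quad\text{on }\mathbb T_d.\tag{3}$$

## 3 FROM A PAIR BUDGET TO MATCHING MSE

We first study one patient's posterior, then the whole likelihood, and finally matching. Proofs are in Appendix A.

### 3.1 Locality at every budget

**Theorem 1 (Uniqueness and locality).** *Under A1–A2, for every $c>0$, $T$ has exactly one fixed point $\Lambda_c\in\mathcal M$. There are $C<\infty$ and $\rho<1$, depending on $P$ and $c$, such that for all $r\ge1$,*

$$\limsup_{n\to\infty}\mathbb E\,\mathrm{TV}\{\pi_1^r,\operatorname{Law}(U_1\mid H)\}\le C\rho^r.\tag{4}$$

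The starting observation is that posterior covariances are nonnegative, whatever the comparison results. The law of total variance bounds their expected sum by $n/12$. We show that this forces every fixed point reached by finite graphs to be locally attracting. A continuous deformation of the model then shows that finite graphs reach every fixed point, so there is only one.

**Corollary 1 (Linear extensions).** *Orient the edges of $G(n,c/n)$ according to a fixed total order. Let $e_n$ count the linear extensions of the resulting partial order. Then*

$$\frac1n\log\frac{e_n}{n!}\longrightarrow\mathbb E\log Z-\frac c2\,\mathbb E\log Z_{\mathrm{edge}}\quad\text{in }L^1.\tag{5}$$

*Here $Z$ is the normalizer in (2) for the update $T\Lambda_c$ with uniform priors. The variable $Z_{\mathrm{edge}}$ is the probability, given their beliefs, of the observed comparison between two independent patients with belief law $\Lambda_c$.*

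The right side is the Bethe entropy at the distributional fixed point, as conjectured by Cantwell & Moore (2022).

### 3.2 The limiting experiment

Theorem 1 controls each posterior mean up to a small constant. The likelihood requires control of a sum of $n$ such errors on the scale $\sqrt n$. For centered $s\in L^2(P)$, put

$$\Delta_n(s)=n^{-1/2}\sum_{i=1}^n\mathbb E[s_i\mid H].$$

**Theorem 2 (Exact information in sampled comparisons).** *Assume A1–A2, and let $P_n$ satisfy*

$$\int\left\{\sqrt n\,(\sqrt{dP_n}-\sqrt{dP})-\tfrac12s\sqrt{dP}\right\}^2\to0.$$

*Then $\mathcal I_c(s)=\lim_n\mathbb E\Delta_n(s)^2$ exists. Under $P$, the likelihood ratio of the history satisfies*

$$\log\frac{dP_n^H}{dP^H}=\Delta_n(s)-\tfrac12\mathcal I_c(s)+o_P(1),\qquad\Delta_n(s)\Rightarrow N(0,\mathcal I_c(s)).\tag{6}$$

*For bounded $s$,*

$$\mathcal I_c(s)=\mathbb Es^2-\sum_{d=0}^\infty c^dk_d(s),\tag{7}$$

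*with geometrically decaying terms, and*

$$\lim_{r\to\infty}\limsup_{n\to\infty}\mathbb E\left[\Delta_n(s)-n^{-1/2}\sum_i\int s(X_i,u)\,\pi_i^r(du)\right]^2=0.\tag{8}$$

Since $\|\Delta_n(s)-\Delta_n(s')\|_2\le\|s-s'\|_2$, truncation determines the information and score for unbounded $s$. The $d$th term of (7) is the missing information shared by patients $d$ comparisons apart.

### 3.3 Efficiency for matching

Matching removes every error that is a function of the score. Only errors within its level sets matter, and for those the terms with $d\ge1$ vanish. On $\mathbb T_0$, define

$$j_c(t)=\mathbb E\left[\mathbb E\{\ell(\varepsilon_0)\mid\mathcal H\}^2\;\middle|\;m(X_0)=t\right],\qquad V_c=\mathbb E\frac{\alpha(X)^2}{j_c(m(X))}.\tag{9}$$

To estimate the bias, run $r\ge1$ rounds of (2) under the working model $Y=g_n(X)+\varepsilon$. Let $\phi_i$ be the resulting mean of $\ell\{Y_i-g_n(X_i)\}$, clipped to $[-r,r]$. Set $\phi_i=0$ if the ball is not a tree. Put

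$$\widehat b_{n,r}=\frac1n\sum_i\frac{\alpha_n(X_i)\phi_i}{J_n(g_n(X_i))},\qquad J_n(t)=\mathbb E^0[\ell(\varepsilon_1)\phi_1\mid g_n(X_1)=t].\tag{10}$$

The expectation $\mathbb E^0$ is under the working model, so $J_n$ involves no unknown prognosis.

**Theorem 3 (Exact MSE for matching bias).** *Under A1–A4, $j_c(m(X))$ is bounded away from zero, and the following hold.*

*(a) Put $m_{n,t}=m+t\alpha/\{\sqrt n\,j_c(m)\}$. Every estimator $\widehat b_n$ based on $H$ satisfies*

$$\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|t|\le A}n\,\mathbb E_{m_{n,t}}\{\widehat b_n-b(\alpha,m_{n,t})\}^2\ge V_c.$$

*(b) There are constants $V_{c,r}\to V_c$ as $r\to\infty$ such that, for every sequence of true prognoses with $\|m_n-g_n\|_2=o(n^{-1/4})$,*

$$n\,\mathbb E_{m_n}\{\widehat b_{n,r}-b(\alpha_n,m_n)\}^2\longrightarrow V_{c,r}.$$

With numerical outcomes, the corresponding bound is $\mathbb E\alpha^2/I$. A patient of prognosis $t$, seen only through comparisons, is therefore worth $j_c(t)/I$ of a fully observed patient.

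## 4 WORKED COMPARISONS

### 4.1 Increasing the budget

**Proposition 1 (Quadratic decay of the loss).** *There is a universal $C_0$ such that, under A1, $\mathbb E\operatorname{Var}(U_0\mid\mathcal H)\le C_0^2/c^2$ on $\mathbb T_0$. Under A3, $\mathbb Ej_c(m(X))\to I$ as $c\to\infty$. For standard logistic noise, almost surely,*

$$\frac I{(c+1)^2}\le I-j_c(m(X))\le\frac{4e^{4B}C_0^2}{c^2}.$$

### 4.2 Statistics that add over pairs

The gradient of a pairwise loss with respect to one patient's score has the form $\phi=\sum_{k\sim0}\psi(X_0,X_k,B_{0k})$. Its *efficacy* is $\operatorname{Cov}(\phi,\ell(\varepsilon_0)\mid X_0)^2/\operatorname{Var}(\phi\mid X_0)$. For the posterior mean of $\ell(\varepsilon_0)$, this ratio equals $j_c$.

**Proposition 2 (Limit of additive statistics).** *Under A3, every square-integrable additive statistic has efficacy at most $Ic/(c+1)$.*

With logistic noise, retaining a fraction $1-\epsilon$ of the information thus takes order $\epsilon^{-1/2}$ comparisons per patient. Additive statistics need at least order $\epsilon^{-1}$.

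Table 1: Fraction of $I$ retained when prognosis is constant. Entries are analytic (Appendix A.7).

| Noise | RankNet gradient | Optimal use of the same comparisons |
|---|---|---|
| Logistic | $c/(c+3)$ | $1-\Theta(c^{-2})$ |
| Gumbel | $\frac34\,c/(c+3)$ | at least $1-c^{-1}\int_0^c(1-e^{-t})\,dt/t$ |

Twenty pairs per control, the large-sample budget in Anonymous (2026), corresponds to $c=40$. The Gumbel entries are then about $0.70$ and at least $0.89$.

## 5 DISCUSSION

A linear number of outcome comparisons has an exact statistical value, and local computation recovers it. For matching under location noise, that value approaches the value of numerical outcomes as the budget grows. In the Gumbel example, most of the information missed by the RankNet gradient is present in its training labels.

Pairs must be sampled uniformly and compared without error. The constants in (4) are not explicit, and numerical discretization of messages is not analyzed. Theorem 3 assumes known noise and covariate laws, and a pilot faster than $n^{-1/4}$. It concerns population matching bias, so future sampling noise is additional. Proposition 2 concerns additive statistics and does not describe neural optimization.

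### Reproducibility and AI-use statement

All results are analytic, and no simulations were run. An AI system produced this manuscript. The proofs have not been independently refereed.

## A PROOFS

We use these standard facts about the comparison graph.

- Fixed-radius balls converge in total variation to Galton–Watson balls.
- Their sizes, and the number of vertices whose ball is not a tree, have bounded moments of all orders.
- An expected sum over depth-$d$ vertices of $\mathbb T_0$ equals $c^d$ times the corresponding expectation on $\mathbb T_d$. This is the Poisson, or Mecke, formula.

We also use the Efron–Stein inequality. For a function $Q$ of independent inputs, $\operatorname{Var}Q\le\sum_i\mathbb E(Q-Q_i)^2$ whenever $Q_i$ does not use input $i$. Input $i$ will be patient $i$ together with its pairs to lower indices, and $Q_i$ will be computed with that patient deleted.

### A.1 Bayes stability and association

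Put $W(\pi,\pi')=\int_0^1|F_\pi-F_{\pi'}|$. On $\mathcal M$, let $D$ and $D_{\rm TV}$ be the infima over couplings of $\mathbb EW$ and $\mathbb E\,\mathrm{TV}$. Then $D\le D_{\rm TV}$, and $(\mathcal M,D)$ is compact.

**Lemma 1 (Bayes stability).** *For joint laws $\mu,\mu'$ of a hidden variable and an observation $z$,*

$$\mathbb E_\mu\mathrm{TV}\{\mu(\cdot\mid z),\mu'(\cdot\mid z)\}\le2\,\mathrm{TV}(\mu,\mu').$$

*The two posteriors, each under its own law, can be coupled with expected distance at most $3\,\mathrm{TV}(\mu,\mu')$. Moreover,*

$$D_{\rm TV}(T\Gamma,T\Gamma')\le3cD(\Gamma,\Gamma').\tag{11}$$

*Proof.* For finite measures with masses $|\nu|,|\nu'|$, the triangle inequality gives

$$|\nu|\,\mathrm{TV}(\nu/|\nu|,\nu'/|\nu'|)\le\|\nu-\nu'\|_1.\tag{12}$$

If $\nu'=0$, any choice of its normalization satisfies this. Integrating over $z$ proves the first claim. Coupling the observations maximally proves the second.

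In (2), changing the opponents' beliefs changes the joint law of $U$ and the labels by at most $\sum_k\int|F_{\pi_k}-F_{\pi_k'}|\,dp$. The prior $p$ is independent of these beliefs and has uniform mean. Averaging gives (11). ∎

**Lemma 2 (Continuity).** *Let random probability measures $\mu_n$ on $[0,1]^k$ converge in law to $\mu$, whose mean is uniform. Draw a point from $\mu_n$, and condition $\mu_n$ on a fixed list of comparisons of its coordinates. The conditioned measure converges in law to the one obtained from $\mu$.*

*Proof.* Let $C_b$ be the set with label pattern $b$. For bounded continuous $\Psi$, the map $\mu\mapsto\sum_b\mu(C_b)\Psi\{\mu(\cdot\mid C_b)\}$ is continuous wherever $\mu$ gives ties zero mass. The limit has this property almost surely. ∎

In particular, $T_{c,\Pi}\Gamma$ is jointly continuous in $(c,\Pi,\Gamma)$.

**Lemma 3 (Association).** *Given $H$, bounded increasing functions of $(U_1,\dots,U_n)$ are nonnegatively correlated. This persists after further independent observations on single patients. Also,*

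$$\sum_j\mathbb E\operatorname{Cov}(U_1,U_j\mid H)\le1/12.\tag{13}$$

*For fixed thresholds and $\xi=(\mathbf 1\{U_l<a_l\})_{l\in L}$,*

$$\mathbb E\big[\,|\mathbb P(U_i<a\mid H,\xi)-\mathbb P(U_i<a\mid H)|\;\big|\;H\big]\le2\sum_{l\in L}\operatorname{Cov}(\mathbf 1\{U_i<a\},\xi_l\mid H).\tag{14}$$

*Proof.* The FKG inequality gives association for any density $q$, relative to a product measure, with $q(u\vee v)q(u\wedge v)\ge q(u)q(v)$ (Karlin & Rinott, 1980). Our posterior is a product measure restricted to sets $\{u_i>u_j\}$. These sets are closed under $\vee$ and $\wedge$, so it applies.

Exchangeability and $\mathbb E\operatorname{Var}(\sum U_i\mid H)\le n/12$ give (13). The left side of (14) is twice the supremum of $\operatorname{Cov}(\mathbf 1\{U_i<a\},h(\xi)\mid H)$ over $0\le h\le1$. Since $\sum_l\xi_l-h(\xi)$ is increasing in $\xi$, association gives (14). ∎

We repeatedly use Hoeffding's identity: integrating $\operatorname{Cov}(\mathbf 1\{U_i<a\},\mathbf 1\{U_l<a'\})$ over $a,a'$ gives $\operatorname{Cov}(U_i,U_l)$.

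### A.2 Limits of finite graphs

A *path with laws* $\Gamma_0,\dots,\Gamma_a$ consists of independent patients with beliefs $\theta_i\sim\Gamma_i$, with consecutive patients compared. Let $z$ collect the beliefs and labels. Define

$$\kappa(\Gamma_0,\dots,\Gamma_a)=\mathbb E\operatorname{Cov}(U_0,U_a\mid z).$$

This is nonnegative and continuous by Lemmas 2–3. Write $\kappa_a(\Gamma)$ when all the laws equal $\Gamma$.

**Lemma 4 (Finite-graph limits).** *Consider budgets $c_n\to c\ge0$ and prior laws $\Pi_n\to\Pi$. Suppose that, along a sequence of $n$, the law of $\pi_1=\operatorname{Law}(U_1\mid H)$ converges to $\Gamma$. Then:*

1. *The posterior of any fixed $k$ patients converges in law to $\theta_1\otimes\dots\otimes\theta_k$, with $\theta_i$ iid from $\Gamma$.*
2. *$T_{c,\Pi}\Gamma=\Gamma$.*
3. *$\sum_{a\ge0}c^a\kappa_a(\Gamma)\le1/12$.*

*Proof.* **Auxiliary observations.** Fix a Lipschitz $\varphi:[0,1]\to[1/4,3/4]$ and $0<\epsilon<1/2$. For $i\le K=\lfloor\epsilon n\rfloor$, draw conditionally independent $Z_i\sim\mathrm{Bernoulli}(\varphi(U_i))$.

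Let $Q$ be minus the log probability of the observed labels, given the priors and graph. The labels may include or exclude the $Z_i$. Deleting a patient of degree $N$ changes $Q$ by minus the log conditional probability of a variable with at most $2^{N+1}$ values. This exceeds $(N+1)\log2+t$ with probability at most $e^{-t}$. Efron–Stein therefore gives

$$\operatorname{Var}Q=O(n).\tag{15}$$

Taking the difference of the two versions, $L=-\log\mathbb P(Z_1,\dots,Z_K\mid H)$ has variance $O(n)$.

Put $q_i=\mathbb P(Z_i=1\mid H,Z_{<i})$, and let $h$ be binary entropy. Then $L-\sum_{i\le K}h(q_i)$ is a martingale sum with bounded increments. For $l<i$, revealing $Z_l$ changes the conditional mean of $\varphi(U_i)$ by an increment with conditional second moment

$$\frac{\operatorname{Cov}(\varphi(U_i),\varphi(U_l)\mid H,Z_{<l})^2}{q_l(1-q_l)}\le C\operatorname{Cov}(U_i,U_l\mid H,Z_{<l}).$$

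The inequality uses association and monotonicity of $\mathrm{Lip}(\varphi)u\pm\varphi(u)$. Patients $l,\dots,n$ are exchangeable in this experiment, so the argument for (13) bounds the expectation by $C/n$. Summing over $l$ gives $\mathbb E\{q_i-\pi_i(\varphi)\}^2\le C\epsilon$.

Consequently $K^{-1}\sum_{i\le K}h(\pi_i(\varphi))$ has variance at most $C\epsilon+o(1)$. By exchangeability, and since $\epsilon$ is arbitrary,

$$\operatorname{Cov}\{h(\pi_1(\varphi)),h(\pi_2(\varphi))\}\to0.$$

**Part 1.** By de Finetti's theorem, every subsequential limit of $(\pi_1,\pi_2,\dots)$ is conditionally iid from a random law $\widehat\Gamma$ with mean $\Gamma$. We have shown that $\int h(\pi(\varphi))\,d\widehat\Gamma$ is deterministic.

Take $\varphi=1/3+t\psi$, with $\psi$ a rational polynomial and $t$ small and rational. Every derivative of $h$ at $1/3$ is nonzero. Expanding in $t$ shows that every moment $\int\pi(\psi)^k\,d\widehat\Gamma$ is deterministic. These moments determine $\widehat\Gamma$, so $\widehat\Gamma=\Gamma$.

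Next apply (14) successively to $k$ patients and integrate over the thresholds. By (13), their joint posterior distribution function is within $O(1/n)$, in expected $L^1$ distance, of the product of its marginals. This proves part 1.

**Part 2.** Delete patient $n$, leaving history $H'$. Then $H$ is determined by $H'$, that patient's prior and pairs, $U_n$, and the indicators $\mathbf 1\{U_l<U_n\}$ for its neighbors. Each patient is a neighbor with probability at most $c_n/n$, independently of $H'$. Jensen's inequality, (14) and (13) give

$$\mathbb EW\{\operatorname{Law}(U_1\mid H),\operatorname{Law}(U_1\mid H')\}\le\frac{2c_n}n\sum_{l<n}\mathbb E\operatorname{Cov}(U_1,U_l\mid H')\le\frac{c_n}{6n}.$$

Thus part 1 applies to $H'$ with the same $\Gamma$. By Lemma 2, patient $n$'s posterior converges in law to $T_{c,\Pi}\Gamma$. By exchangeability, it also converges to $\Gamma$.

**Part 3.** Fix $A$. Since all its terms are nonnegative, (13) bounds the sum over patients within distance $A$ of patient 1. Up to $o(1)$, this is a sum over self-avoiding paths of lengths $a\le A$.

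By the Mecke formula, length $a$ contributes $c^a+o(1)$ times the expected endpoint covariance after a fixed path is added to the graph. Part 1 and Lemma 2 show that this covariance tends to $\kappa_a(\Gamma)$. Let $A\to\infty$. ∎

### A.3 Influence along a path

Lemma 4 controls typical influence. Contraction needs worst-case influence, which hard constraints can make much larger. A change of direction along the path bridges the two.

Reweight the posterior of a path by a bounded nonnegative function of $U_a$, and normalize. Let $\delta(z)$ be the total variation diameter of all resulting laws of $U_0$.

**Lemma 5 (Turning points).**

$$\mathbb E\delta(z)\le\eta(\Gamma_0,\dots,\Gamma_a):=\frac2{a!}+16\sum_{j=2}^{a-1}\frac{\kappa(\Gamma_1,\dots,\Gamma_{j-1})}{(a-j)!}.\tag{16}$$

*Proof.* The claim is trivial for $a\le2$. Let $\nu_j$ be the posterior of $U_1$ using only patients $1,\dots,j$. Revealing the independent uniform value $U_j$ and applying (14) gives

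$$\mathbb EW(\nu_{j-1},\nu_j)\le2\kappa(\Gamma_1,\dots,\Gamma_{j-1}).$$

Let $\nu$ be the law of $U_1$ on the subpath $1,\dots,a$ after any reweighting at $a$. If $U_j>U_{j+1}$, everything beyond $j$ contributes an increasing weight in $u_j$. By association, $\nu$ is then stochastically above $\nu_j$. If $U_j<U_{j+1}$, it is below $\nu_j$.

Call $j\in\{2,\dots,a-1\}$ a *turning point* if $U_j$ is above both neighbors or below both. At a turning point, $F_\nu$ lies between $F_{\nu_{j-1}}$ and $F_{\nu_j}$.

Let $q$ be the probability of the observed $B_{01}$, given $\theta_0$ and the data on $1,\dots,j$. Compare the updates of $\theta_0$ by $\nu$ and by $\nu_j$ using (12). At a turning point this gives

$$\delta(z)\le\frac2q\int|F_{\nu_j}-F_{\nu_{j-1}}|\,d\theta_0.$$

The right side involves only patients $0,\dots,j$. Summing over the two values of $B_{01}$ and averaging $\theta_0$ bounds its expectation by $4\mathbb EW(\nu_{j-1},\nu_j)$.

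If $j$ is the last turning point, then $U_{j+1},\dots,U_a$ is monotone. That event is independent of patients $0,\dots,j$ and has probability at most $2/(a-j)!$. The probability of no turning point is at most $2/a!$. Summing proves (16). ∎

The function $\eta$ is continuous. Write $\eta_a(\Gamma)$ for equal laws. A convolution of summable sequences tends to zero, so

$$\sum_ac^a\kappa_a(\Gamma)<\infty\quad\Longrightarrow\quad c^a\eta_a(\Gamma)\to0.\tag{17}$$

**Extending the path.** Attach to patient $a$ a further patient with belief $\pi$ or $\pi'$. Given $z$, the joint laws of $U_a$ and the new label differ by at most $\mathrm{TV}(\pi,\pi')$. Two reweighted laws of $U_a$ at distance $t$ give laws of $U_0$ at distance at most $t\delta(z)$. Lemma 1 now has two consequences.

First, let $\beta(\Gamma_0,\dots,\Gamma_k)\le1$ be the expected total variation change in the posterior of $U_0$ when $U_k$ is revealed. Take $\pi,\pi'$ to be the beliefs of patient $a+1$ from the remaining subpath, with and without this revelation. Then

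$$\kappa(\Gamma_0,\dots,\Gamma_k)\le\beta(\Gamma_0,\dots,\Gamma_k)\le2\eta(\Gamma_0,\dots,\Gamma_a)\,\beta(\Gamma_{a+1},\dots,\Gamma_k).\tag{18}$$

Second, changing the attached patient's belief law from $\Gamma$ to $\Gamma'$ moves the law of the root posterior by at most $3\eta D_{\rm TV}(\Gamma,\Gamma')$ in $D$.

**Contraction.** Suppose $T\Lambda=\Lambda$, and put $\Gamma^v=(1-v)\Lambda+vT\Gamma$. Give the depth-$(a+1)$ vertices of a Galton–Watson tree the belief law $\Gamma^v$. Differentiate in $v$ the expectation of a 1-Lipschitz function of the root belief. The derivative is the sum over these vertices of the effect of changing one law from $\Lambda$ to $T\Gamma$.

By the Mecke formula, it equals $c^{a+1}$ times that effect on a path with laws $T^{a+1}\Gamma^v,\dots,T\Gamma^v$. Kantorovich duality and (11) give

$$D(T^{a+2}\Gamma,\Lambda)\le9c^{a+2}\sup_{0\le v\le1}\eta(T^{a+1}\Gamma^v,\dots,T\Gamma^v)\,D(\Gamma,\Lambda).\tag{19}$$

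By (11), the laws inside $\eta$ tend to $\Lambda$ as $\Gamma\to\Lambda$. This is uniform over $v$ and over operators with bounded budget that fix $\Lambda$.

### A.4 Uniqueness, locality and linear extensions

**Uniqueness.** Compactness and Lemma 4 give a fixed point. Let $\Lambda$ be any fixed point. For $0\le t\le1$, put

$$\Pi_t=T_{(1-t)c,\Pi}\Lambda,\qquad T_t=T_{tc,\Pi_t}.$$

Splitting a Poisson set of opponents in two shows that $T_t\Lambda=\Lambda$.

Let $\Gamma_n(t)$ be the law of one patient's posterior in the finite model with budget $tc$ and prior law $\Pi_t$. For each $n$ it is continuous in $t$ by Lemma 2, and $\Gamma_n(0)=\Lambda$. Define

$$t_0=\sup\Big\{t:\ \sup_{t'\le t}D(\Gamma_n(t'),\Lambda)\to0\Big\}.$$

Lemma 4 and monotone convergence give $\sum_a(t_0c)^a\kappa_a(\Lambda)\le1/12$. By (17), choose $a$ with $9(t_0c)^{a+2}\eta_a(\Lambda)<1/2$. By (19), there is $\epsilon>0$ such that

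$$D(T_t^{a+2}\Gamma,\Lambda)\le\tfrac12D(\Gamma,\Lambda)\tag{20}$$

whenever $D(\Gamma,\Lambda)\le\epsilon$ and $t\le t_1:=\min(1,t_0+\epsilon)$.

Suppose convergence is not uniform on $[0,t_1]$. The intermediate value theorem gives $\epsilon'\in(0,\epsilon]$ and, along a subsequence, times $t_n\le t_1$ with $D(\Gamma_n(t_n),\Lambda)=\epsilon'$. Pass to limits $t_n\to t$ and $\Gamma_n(t_n)\to\Gamma$. Lemma 4 makes $\Gamma$ a fixed point of $T_t$ at distance $\epsilon'$ from $\Lambda$. This contradicts (20).

Convergence is therefore uniform on $[0,t_1]$. The definition of $t_0$ forces $t_1=1$, so $\Gamma_n(1)\to\Lambda$. The model at $t=1$ does not involve $\Lambda$, which proves uniqueness.

**Locality.** On $\mathbb T_0$, let $\pi^{-,r}$ be the root posterior given its radius-$r$ ball. Let $\pi^{+,r}$ also use the true values at depth $r$. By the Markov property, $\pi^{+,r}$ is the posterior given $\mathcal H$ and all values at depths at least $r$.

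These sequences are a martingale and a reverse martingale. Their laws are iterates of $T$, so both converge to $\Lambda_c$. By (20), the convergence is geometric.

Since $\pi^{-,r}$ is a conditional expectation of $\pi^{+,r}$,

$$\mathbb EW(\pi^{+,r},\pi^{-,r})^2\le\mathbb E\int F_{\pi^{+,r}}^2-\mathbb E\int F_{\pi^{-,r}}^2.$$

The map $\pi\mapsto\int F_\pi^2$ is 2-Lipschitz in $W$, so the right side decays geometrically. The first inequality of Lemma 1, applied to the last update, gives

$$\mathbb E\,\mathrm{TV}(\pi^{+,r},\pi^{-,r})\le2c\,\mathbb EW(\pi^{+,r-1},\pi^{-,r-1})\le C\rho^r.\tag{21}$$

On a finite graph whose ball is a tree, the full posterior is the conditional expectation of $\pi^{+,r}$ given $H$, while $\pi_1^r=\pi^{-,r}$. Jensen's inequality and (21) prove (4). ∎

**Proof of Corollary 1.** With uniform priors, the probability of the labels given the graph is $e_n/n!$. Its law does not depend on the hidden total order. Work first under A2, and let $E_n=-\mathbb E\log(e_n/n!)$. Let $E_n'$ be the same entropy with pair rate $c/(n+1)$.

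Adding one patient to the latter model, Lemma 4(1) and uniqueness give $E_{n+1}-E_n'\to-\mathbb E\log Z$. Raising its pair rate to $c/n$ instead adds asymptotically $\mathrm{Poisson}(c/2)$ disjoint pairs. Hence $E_n-E_n'\to-(c/2)\mathbb E\log Z_{\rm edge}$. Both limits use continuity of entropy and the bound $\log2$ per added label.

Subtracting and averaging over $n$ gives convergence of the mean in (5). Equation (15) gives $L^1$ convergence. Finally, $G(n,c/n)$ is obtained by adding $O(1)$ edges in expectation, which changes $\log e_n$ by $O(1)$ in $L^1$. ∎

### A.5 The limiting experiment

For bounded $s$, let $\bar s_i^r$ be the conditional mean of $s_i$ under $P$, given the graph and the data in its radius-$r$ ball. Put

$$e_i^r=s_i-\bar s_i^r,\qquad S_n(s)=n^{-1/2}\sum_is_i,\qquad R_n^r(s)=n^{-1/2}\sum_ie_i^r.$$

Replacing $\bar s_i^r$ by its belief propagation value changes $R_n^r$ by $o(1)$ in $L^2$.

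**Step 1: decay, uniformly in the radius.** By Lemma 4 and (17), choose $a_0$ with $2c^{a_0+1}\eta_{a_0}(\Lambda_c)<1/2$. The same inequality holds for all laws near $\Lambda_c$, and $T^k\Pi$ is that near for all large $k$.

Apply (18) repeatedly in blocks of length $a_0+1$, leaving a bounded number of patients at the end. Then apply (16). For some $\rho<1$, this gives

$$\eta(T^r\Pi,T^{r-1}\Pi,\dots,T^{r-a}\Pi)\le C(\rho/c)^a\qquad(0\le a\le r).\tag{22}$$

Let $k_d^r(s)=\mathbb E[e_0^re_d^r]$ on $\mathbb T_d$. It vanishes for $d>2r$. For $1\le d\le2r$, cut the edge $(a,a+1)$ with $a=\lfloor(d-1)/2\rfloor$. Let $\mathcal L$ be the data in the left component within radius $r$ of $0$. Let $\mathcal R$ be the data in the right component within radius $r$ of $d$.

Every left vertex is at least as close to $0$ as to $d$, and conversely on the right. Hence both local means are measurable with respect to $\mathcal G=\sigma(\mathcal L,\mathcal R,U_a,U_{a+1})$. Given $\mathcal G$, the variables $s_0,s_d$ are independent.

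Moreover, $\mathbb E[s_0\mid\mathcal G]=\mathbb E[s_0\mid\mathcal L,U_a]$, and $\bar s_0^r$ is a mixture of these values over $U_a$. Thus $|\mathbb E[e_0^r\mid\mathcal G]|\le2\|s\|_\infty\delta(\mathcal L)$. The same holds on the right, and the two diameters are independent. By (22),

$$|k_d^r(s)|\le\min\{\|s\|_2^2,\ C\|s\|_\infty^2(\rho/c)^d\}.\tag{23}$$

The first bound is Cauchy–Schwarz. Martingale convergence gives $k_d^r(s)\to k_d(s)$. Therefore

$$\lim_r\lim_n\mathbb ER_n^r(s)^2=\lim_r\sum_dc^dk_d^r(s)=\sum_dc^dk_d(s)=:\sigma^2(s).\tag{24}$$

**Step 2: local statistics under tilts.** Fix a centered $s$ that is a difference of two bounded functions increasing in $u$. Let $\mathbb P_h$ tilt each patient's law by $e^{hs/\sqrt n}$. It is mutually contiguous with $\mathbb P_0$, and its likelihood ratio is bounded in every $L^p$.

Given the graph, the summands of $S_n(s)$ and $R_n^r(w)$ are bounded and centered, for any bounded $w$. With high probability, their dependency graph has maximum degree $n^{o(1)}$. Their normalized conditional covariances converge in probability, by Efron–Stein. Under these conditions such sums are jointly asymptotically normal (Janson, 1988, Theorem 2).

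Their fourth moments are bounded, since a product has mean zero if one index is farther than $2r$ from all the others. Le Cam's third lemma and uniform integrability now give

$$\mathbb E_hR_n^r(w)=h\operatorname{Cov}(R_n^r(w),S_n(s))+o(1),\qquad\operatorname{Var}_hR_n^r(w)=\operatorname{Var}R_n^r(w)+o(1).\tag{25}$$

**Step 3: the history cannot predict the residual.** Let $w$ be bounded and increasing in $u$. Association also holds under $\mathbb P_h$. For fixed $A$, discard the nonnegative covariances beyond distance $A$:

$$\mathbb E_h\operatorname{Var}_h(S_n(w)\mid H)\ge\mathbb E_h\sum_{\operatorname{dist}(1,j)\le A}(w_1-\mathbb E_h[w_1\mid H])(w_j-\mathbb E_h[w_j\mid H]).$$

The laws of any fixed-radius ball under $\mathbb P_h$ and $\mathbb P_0$ differ by $o(1)$ in total variation. Lemma 1 and (21) therefore allow each posterior mean to be replaced by $\bar w_j^r$. The error vanishes as $n\to\infty$ and then $r\to\infty$; exchangeability and Cauchy–Schwarz handle the sum over the ball.

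The lower limit of the left side is thus at least $\sum_{d\le A}c^dk_d(w)$ for every $A$, and hence at least $\sigma^2(w)$. On the other hand, $S_n(w)-R_n^r(w)$ is a function of $H$, so

$$\operatorname{Var}_hR_n^r(w)=\mathbb E_h\operatorname{Var}_h(S_n(w)\mid H)+\operatorname{Var}_h\mathbb E_h[R_n^r(w)\mid H].$$

By (24)–(25), the left side tends to $\sigma^2(w)$. We conclude that

$$\lim_r\limsup_n\operatorname{Var}_h\mathbb E_h[R_n^r(w)\mid H]=0.\tag{26}$$

By linearity, (26) holds for $w=s$.

At $h=0$, this is (8). The variance decomposition then gives $\mathbb E\operatorname{Var}(S_n(s)\mid H)\to\sigma^2(s)$, which is (7). It also follows that $\Delta_n(s)$ is asymptotically normal, and that $\lim_r\lim_n\operatorname{Cov}(R_n^r(s),S_n(s))=\sigma^2(s)$.

**Step 4: the likelihood.** Put $K_n(h)=\log\mathbb E[e^{hS_n(s)}\mid H]$, so that $K_n'(h)=\mathbb E_h[S_n(s)\mid H]$. Equations (25)–(26) and contiguity give, for each $h$,

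$$K_n'(h)-K_n'(0)=\mathbb E_h[R_n^r(s)\mid H]-\mathbb E[R_n^r(s)\mid H]\xrightarrow{P}h\sigma^2(s).$$

The left side does not depend on $r$, so we may let $r\to\infty$ after $n$. Since $K_n'$ is increasing, upper and lower Riemann sums give $K_n(1)=\Delta_n(s)+\sigma^2(s)/2+o_P(1)$. The log likelihood ratio of $H$ is $K_n(1)-n\log\mathbb Ee^{s/\sqrt n}$. This proves (6) for these tilts.

**Step 5: general scores.** Centered finite combinations of the functions $\mathbf 1_E(x)\mathbf 1\{u>a\}$ satisfy the hypothesis of Step 2. They are dense among centered $L^2$ functions. A bounded $s$ has uniformly bounded approximants $s'$ of this form. By (23), $\lim_n\mathbb ER_n^r(s-s')^2$ is small uniformly in $r$. Thus (8), and with (24) also (7), extends to bounded $s$.

For $s\in L^2$, the contraction property of $\Delta_n$ gives the existence of $\mathcal I_c(s)$ and the normal limit. Differentiability in quadratic mean gives a uniformly integrable full-data likelihood ratio

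$$L_n=\exp\{S_n(s)-\mathbb Es^2/2+o_P(1)\},$$

with singular mass tending to zero. If $L_n'$ belongs to the tilt by $s'$, then $\limsup_n\mathbb E|L_n-L_n'|\to0$ as $s'\to s$. Conditioning on $H$ contracts $L^1$, so Step 4 gives (6) in general. ∎

### A.6 Matching efficiency

**Normalizers.** Under the working model, let $S$ be the unclipped version of $\phi_1$. Then $J_n(t)=\mathbb E^0[S\phi_1\mid g_n(X_1)=t]$ and $S\phi_1\ge\min(S^2,|S|)$.

Test $S$ against the event that the ball is a tree and patient 1 beats its first opponent. Since $\mathbb E[\ell(\varepsilon)\mathbf 1\{t+\varepsilon>y\}]=f(y-t)$,

$$\mathbb E^0[\,|S|\mid g_n(X_1)=t]\ge(1-e^{-c}-o(1))\min_{|a|\le2B}\int f(y)f(y+a)\,dy.$$

Hence $J_n\ge j_0>0$ for large $n$, with $j_0$ independent of $r$.

On a fixed tree, each label pattern has positive probability. That probability and its derivative in the root location are continuous in all the locations. Local convergence therefore gives limits in probability,

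$$J_n(g_n(X_1))\to J^r(m(X_1)),\qquad\mathbb E^0[\phi_1^2\mid g_n(X_1)]\to Q^r(m(X_1))\le J^r(m(X_1)).$$

By $L^2$ martingale convergence, both limits tend to $j_c(m(X_1))$ in $L^1$ as $r\to\infty$. In particular, $j_c(m(X))\ge j_0$. Bounded convergence gives $V_{c,r}:=\mathbb E[\alpha^2Q^r/(J^r)^2]\to V_c$.

**Lower bound.** Assume $V_c>0$, and put $\gamma=\alpha/j_c(m)$. The path $m_{n,t}$ has score $t\gamma(X)\ell(\varepsilon)$.

Given all $m(X_i)$, the graph and the labels, the $\gamma(X_i)$ are independent and centered. The posterior means of $\ell(\varepsilon_i)$ depend only on these conditioning variables. Cross terms in $\mathbb E\Delta_n^2$ therefore vanish. Theorem 1 and truncation of $\ell$ give

$$\mathcal I_c(\gamma\ell)=\mathbb E[\gamma^2j_c(m)]=V_c.$$

By Theorem 2, the experiment in $t$ is locally asymptotically normal with information $V_c$. The target $\sqrt n\,b(\alpha,m_{n,t})$ has derivative $V_c$. The local asymptotic minimax theorem bounds squared risk below by the squared derivative divided by the information (van der Vaart & Wellner, 1996, Theorem 3.11.5). This proves (a).

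**Mean of the estimator.** Fix $r$ and put $e=m_n-g_n$. Couple each outcome to a working-model outcome with the same covariate, so that they differ with probability $O(\|e\|_1)$.

Let $\psi(y,t)=\mathbb E_{m_n}[\phi_1\mid Y_1=y,\,g_n(X_1)=t]$. The ball has bounded expected size, so $\psi$ differs uniformly from its working version by $O(\|e\|_1)$. With $t=g_n(x)$, Taylor's formula in $L^1$ gives

$$\int\psi(y,t)f(y-t-e(x))\,dy=\int\psi(y,t)f(y-t)\,dy+e(x)\{J_n(t)+O(\|e\|_1)\}+O(e(x)^2).$$

Multiply by $\alpha_n(x)/J_n(t)$ and average. The first term vanishes by A4, and $\mathbb E[\alpha_ne]=b(\alpha_n,m_n)$. Therefore

$$\mathbb E\widehat b_{n,r}-b(\alpha_n,m_n)=O(\|e\|_2^2)=o(n^{-1/2}).$$

**Variance.** Let $\widehat b^{\,0}$ be the estimator computed from the coupled working outcomes. Deleting a patient changes $n(\widehat b_{n,r}-\widehat b^{\,0})$ by at most a constant times the size of its radius-$2r$ ball. The change is zero unless two coupled outcomes differ in that ball. Efron–Stein gives $n\operatorname{Var}(\widehat b_{n,r}-\widehat b^{\,0})=O(\|e\|_1)\to0$.

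Given the pilot scores, working outcomes and graph, the $\alpha_n(X_i)$ are independent and centered. Hence $n\operatorname{Var}\widehat b^{\,0}=\mathbb E^0[\alpha_n^2\phi_1^2/J_n^2]\to V_{c,r}$. This proves (b). ∎

### A.7 Large budgets and additive statistics

**Proof of Proposition 1.** Put $K=C_0/c$, and reveal the values at depth $r$. We show by induction that the root has an estimator with $\mathbb E[(\widehat U-U)^2\mid X,U]\le K^2$. At $r=0$, take $\widehat U=U$.

Let child $k$ have estimator $\widehat U_k$ and posterior distribution function $F_k$, both computed from its own subtree. Define

$$\omega_k(a)=\frac K{K+|\widehat U_k-a|},\qquad\xi_k(a)=\{B_{0k}-F_k(a)\}\omega_k(a),\qquad\widehat U=\int_0^1\mathbf 1\Big\{\sum_k\xi_k(a)>0\Big\}da.$$

Condition on $U_0=u>a$, and put $x=(u-a)/K$. The definition of $F_k$ and Jensen's inequality give

$$\mathbb E\xi_k(a)=\mathbb E[\mathbf 1\{a\le U_k<u\}\omega_k(a)]\ge\int_a^u\frac{K\,dv}{2K+v-a}=K\log(1+x/2).$$

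Also,

$$\omega_k(a)\le\frac K{K+|U_k-a|}\Big(1+\frac{|\widehat U_k-U_k|}K\Big),\qquad\text{so}\qquad\mathbb E\xi_k(a)^2\le8K.$$

Since $|\xi_k|\le1$, the Poisson Chernoff bound gives

$$\mathbb P\Big(\sum_k\xi_k(a)\le0\Big)\le e^{-C_0q(x)},\qquad q(x)=\max_{0\le\lambda\le1}\{\lambda\log(1+x/2)-8\lambda^2\}.$$

The case $u<a$ is symmetric. By Minkowski's inequality, the conditional root MSE is at most $2K\int_0^\infty e^{-C_0q(x)/2}dx$. We have $q(x)>0$ for $x>0$, and $q(x)\ge\log(1+x/2)-8$. By dominated convergence, the bound is at most $K$ for a large universal $C_0$.

This completes the induction. By (21), the revealed values have no effect as $r\to\infty$, which proves the first claim. The second follows by approximating $\ell(\varepsilon)$ in $L^2$ by functions of $(X,U)$ that are uniformly Lipschitz in $U$.

For logistic noise with distribution function $F$, we have $\ell=2F-1$ and $I=1/3$. Since $|(\log f)'|\le1$, the map $u\mapsto\ell(G^{-1}(u)-t)$ is $2e^{2B}$-Lipschitz. This gives the upper bound.

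For the lower bound, reveal the outcomes of the root's $N$ opponents. They cut the range of the uniform variable $F(\varepsilon_0)$ into intervals of lengths $l_0,\dots,l_N$. The expected posterior variance of $\ell(\varepsilon_0)$ is then

$$\tfrac13\mathbb E\sum_il_i^3\ge I\,\mathbb E(N+1)^{-2}\ge I(c+1)^{-2}.\qquad∎$$

**Proof of Proposition 2.** Condition on $X_0$, and let $\bar\psi$ be the mean of one summand given $Y_0$. Poisson sampling gives

$$\operatorname{Cov}(\phi,\ell)=c\operatorname{Cov}(\bar\psi,\ell),\qquad\operatorname{Var}\phi=c\,\mathbb E\psi^2+c^2\operatorname{Var}\bar\psi\ge(c+c^2)\operatorname{Var}\bar\psi.$$

Cauchy–Schwarz completes the proof. ∎

**Table 1.** At constant prognosis, the RankNet summand is $B_{0k}-1/2$, up to sign. Thus $\operatorname{Var}\phi=c/4+c^2/12$ and $\operatorname{Cov}(\phi,\ell)=c\int f^2$. The integral is $1/6$ for logistic noise and $1/4$ for Gumbel noise.

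For Gumbel noise, $I=1$ and $\ell=1+\log U$. Given $N$ comparisons, the number of wins $w$ is uniform on $\{0,\dots,N\}$. Given also $w$, the value $U$ is $\mathrm{Beta}(w+1,N-w+1)$, so $\ell$ has variance $\sum_{k=w+1}^{N+1}k^{-2}$. Further data can only reduce the expected variance. Therefore

$$1-j_c\le\mathbb E\Big[\frac1{N+1}\sum_{k=1}^{N+1}\frac1k\Big]=\frac1c\int_0^c\frac{1-e^{-t}}t\,dt.$$
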